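\documentclass{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb,fullpage,hyperref}
\usepackage[round]{natbib}

\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\P{\mathcal{P}}
\def\M{\mathcal{M}}
\def\X{\mathcal{X}}
\def\A{\mathcal{A}}
\def\hS{\hat{\Sigma}}
\def\hT{\hat{\Theta}}
\def\oT{\Theta^{\mathrm{o}}}
\def\by{\bar{y}}
\def\eps{\varepsilon}
\newcommand{\ang}[1]{\langle #1 \rangle}
\newcommand{\nm}[1]{\|#1\|_{\max}}
\newcommand{\ns}[1]{\|#1\|_{\sharp}}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rem}{rem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Rounds versus Samples for the Reweighted Graphical Lasso}
\author{Claude}
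\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider a Gaussian graphical model of bounded degree on $p$ variables, and the task of finding its graph from $n$ samples.
A standard approach solves the graphical lasso, lowers the penalty on the entries that came out large, and solves again; this is the usual way of computing the SCAD, MCP and capped-$\ell_1$ estimators.
We ask how many rounds are needed when the irrepresentable condition is not assumed.
Very few are known to suffice if $n$ exceeds the number of edges, or if another method supplies an accurate starting point.
We show that, with the penalty fixed above the noise level, the worst-case sample complexity of $m$ rounds is $p^{1/m}$, up to a logarithmic factor and an arbitrarily small relative loss in the exponent.
Thus one reweighting step needs about $\sqrt{p}$ samples, and order $\log p$ rounds are necessary and sufficient at the optimal sample size $n \asymp \log p$.
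The lower bound holds for precision matrices arbitrarily close to the identity with edges of constant strength, and it survives any thresholding of the output.
\end{abstract}

\section{Introduction}

This paper concerns the recovery of a sparse precision matrix by a sequence of convex programs.
We observe $n$ independent draws from $N(0,\Sigma)$ on $\R^p$, with sample covariance $\hS$, and wish to find the support of $\Theta := \Sigma^{-1}$.
This support is the conditional independence graph of the variables.
The graphical lasso~\citep{YL07,FHT08} minimizes the negative log-likelihood plus an $\ell_1$ penalty.
The penalty biases the estimate, and the bias can create false edges unless $\Theta$ satisfies a restrictive irrepresentable condition~\citep{M08,RWRY11}.

The standard remedy is to reweight.
In round $j$ one solves
\[
\min_{M \succ 0} \ \ang{\hS,M} - \log\det M + \lambda \sum_{i \neq i'} \phi\bigl(|\hT^{(j-1)}_{ii'}|\bigr) \, |M_{ii'}| ,
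\]
where $\hT^{(j-1)}$ is the previous solution and $\phi$ falls from $1$ at the origin to $0$ for large arguments.
This is known as local linear approximation~\citep{ZL08,FFW09} or multi-stage convex relaxation~\citep{TZ10}.
Much of its appeal comes from results showing that a single reweighting step can already reproduce the estimator that knows the true support~\citep{ZL08,FXZ14}.

Those results do not settle what happens in the basic high-dimensional setting, where the graph has bounded degree, there are order $p$ edges, and $n \ll p$.
In this setting, methods that estimate each row separately need only $O(\log p)$ samples~\citep{CLL11,SZ13}.
Does a bounded number of rounds of reweighting give the likelihood method the same sample complexity?

We show that it does not, and we determine the trade-off: $m$ rounds need about $p^{1/m}$ samples, and about that many are enough.

The lower bound rests on the following mechanism.
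A true edge that is penalized is a source of bias of size $\lambda$.
We arrange many sources at the leaves of a tree so that together they push blocks of non-edges into the estimated support.
These false edges are sources in their turn, and their number per row grows geometrically towards the root.
Once a row holds about $\lambda^{-2}$ false edges of size about $\lambda$, their second-order effect is of constant size.
We make this effect cancel a true edge.
That edge is then penalized in the next round, where it serves as a source for another tree.
Each round therefore reduces the number of penalized true edges by a factor of only about $\lambda^{-2} \le n$, and some remain for as long as $n^m \ll p$.

\subsection{Related work}

For a single round, \citet{RWRY11} prove support recovery from $O(d^2 \log p)$ samples for graphs of degree $d$, under the irrepresentable condition.
Without that condition, the Frobenius norm analysis of~\citet{RBLZ08} requires $n$ to exceed the total number of edges, and so does the guarantee of~\citet{WA21} for the thresholded estimator.
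\citet{JG18} point out the same gap in the context of inference.
The negative examples of~\citet{M08} and~\citet{HLCH16} show that $\ell_1$ penalization can select the wrong support.
They do not give lower bounds for reweighting.

For several rounds, the closest work is that of~\citet{STLZ18}, who analyze this type of iteration for precision matrices and obtain oracle rates after very few rounds, again with $n$ larger than the number of edges.
\citet{LF09} study local minimizers of non-convex penalized likelihoods in a similar regime.
\citet{FXZ14} show that one step suffices from a starting point that is accurate in every entry, and for precision matrices they obtain such a point from the CLIME estimator of~\citet{CLL11}.
\citet{LW17} add a spectral norm constraint and show that stationary points of the non-convex problem recover the support from $O(d^2\log p)$ samples without irrepresentability.
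Their result describes the limit of the iteration, and ours shows how many rounds it takes to get there.
We know of no earlier lower bound on the number of rounds for this problem.

Our main contribution is the lower bound.
The matching upper bound combines the contraction argument of~\citet{TZ10,TZ13} with the analysis of the restricted likelihood in~\citep{RWRY11}.
Certifying a solution through Brouwer's theorem is also from~\citep{RWRY11}.
We control our certificates by pairing the entry-wise maximum norm with the row and column $\ell_1$ norms, as \citet{HKZ10} do for sparse plus low-rank decomposition, and we use their bound on the spectral norm.

\subsection{Outline}

Section~\ref{sec:results} states the two bounds and their consequences.
Section~\ref{sec:prelim} collects facts about norms, optimality conditions and a particular sign pattern.
In Section~\ref{sec:instance} we build the hard model and its dual certificates.
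The lower and upper bounds are then proved in Sections~\ref{sec:lower} and~\ref{sec:upper}.

\section{Main results} \label{sec:results}

Let $p \ge 2$, let $X_1,\dots,X_n$ be independent $N(0,\Sigma)$ vectors in $\R^p$, and put
\[
\Theta := \Sigma^{-1}, \qquad \hS := \frac1n \sum_{i=1}^n X_iX_i^\top, \qquad \Xi := \hS - \Sigma .
\]
Let $S := \supp(\Theta)$, which includes the diagonal.
An \emph{edge} is an off-diagonal pair in $S$, and a \emph{non-edge} is a pair outside $S$.

\subsection{Optimization formulation}

Starting from $\hT^{(0)} := 0$, let $\hT^{(j)}$ be the solution of
\begin{equation} \label{eq:opt}
\begin{array}{cl}
\min & \ang{\hS,M} - \log\det M + \lambda \sum_{i \neq i'} \phi\bigl(|\hT^{(j-1)}_{ii'}|\bigr) \, |M_{ii'}| \\[2pt]
\text{s.t.} & 0 \prec M \preceq \kappa I .
\end{array}
\end{equation}
The constraint $M \preceq \kappa I$ is that of~\citet{LW17}.
It is used only in the upper bound; the lower bound also allows $\kappa = \infty$.

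We call $\phi : [0,\infty) \to [0,1]$ \emph{$(\tau,\theta)$-admissible} if
\[
\phi(x) \ge 1 - x/\tau \ \text{ for all } x \ge 0
\qquad \text{and} \qquad
\phi(x) = 0 \ \text{ for all } x \ge \theta/2 .
\]
This forces $\tau \le \theta/2$ and $\phi(0) = 1$, so the first round is the graphical lasso.
For $\lambda < \tau \le \theta/2$, the three usual choices are admissible:
\[
\phi(x) = \mathbf{1}\{x < \tau\}, \qquad
\phi(x) = (1 - x/\tau)_+, \qquad
\phi(x) = \min\Bigl\{1, \frac{(\tau - x)_+}{\tau - \lambda}\Bigr\} .
\]
They correspond to capped-$\ell_1$~\citep{TZ10}, MCP~\citep{CZ10} and SCAD~\citep{FL01}, respectively.

\subsection{Regularity conditions}

Write $\nm{M}$ for the largest absolute entry of $M$, and $\ns{M}$ for the largest $\ell_1$ norm of a row or column.
For a set $A$ of index pairs, let $\P_A$ set to zero the entries outside $A$.
The Hessian of the likelihood, restricted to matrices supported on $A$, is
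\[
\Gamma_A(M) := \P_A(\Sigma M \Sigma) .
\]
For $K \ge 1$, let $\M_p(d,K,\theta)$ be the set of $p \times p$ precision matrices such that:
\begin{enumerate}
\item each row has at most $d$ non-zero entries;
\item all eigenvalues lie in $[1/K,K]$;
\item $\ns{\Sigma} \le K$ and $\|\Gamma_S^{-1}\|_{\max\to\max} \le K$;
\item $|\Theta_e| \ge \theta$ for every edge $e$.
\end{enumerate}
The third item bounds the two quantities that appear in~\citep{RWRY11} alongside the irrepresentable condition, which we omit.
For fixed $d$, $K$ and $\theta$, the graph of every such model can be recovered from $O(\log p)$ samples~\citep{CLL11}.
The \emph{oracle estimator} $\oT$ is the maximum likelihood estimator among matrices supported on $S$.

\subsection{Lower and upper bounds}

Our main result is that errors can persist for any prescribed number of rounds.

\begin{theorem} \label{thm:lower}
For every $\delta \in (0,1)$ there are constants $d,K,\theta,c_0 > 0$ with the following property.
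Suppose $n$, $p$, $m \ge 1$ and $\lambda$ satisfy
\begin{equation} \label{eq:range}
c_0 \sqrt{\frac{\log p}{n}} \ \le \ \lambda \ \le \ \frac{\theta}{2}
\qquad \text{and} \qquad
\lambda^{-2m} \ \le \ p^{1-\delta} .
\end{equation}
Then there is $\Theta \in \M_p(d,K,\theta)$ with $\|\Theta - I\|_2 \le \delta$ for which the following holds with probability at least $1 - 1/p$.
For every $(\tau,\theta)$-admissible $\phi$ with $\tau \ge \lambda$, every $\kappa \in [2,\infty]$ and every $1 \le j \le m$, there are an edge $e$ and a non-edge $e'$ such that
\[
|\hT^{(j)}_e| \ < \ |\hT^{(j)}_{e'}|
\qquad \text{and} \qquad
|\hT^{(j)}_e - \Theta_e| \ \ge \ \theta/2 .
\]
\end{theorem}
The proof is in Section~\ref{sec:lower}.
The first inequality says that no threshold applied to any of the first $m$ iterates gives the correct graph.
The second says that each of them has constant error in the entry-wise norm, and hence in the spectral norm.
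None of the constants depends on $m$.

The next result shows that the error cannot decay much more slowly than this.

\begin{theorem} \label{thm:upper}
Let $\Theta \in \M_p(d,K,\theta)$, let $\phi$ be $(\tau,\theta)$-admissible, and let $2K \le \kappa < \infty$.
Suppose
\begin{equation} \label{eq:nu}
\nu := \nm{\Xi} \ \le \ \min\Bigl\{ \frac1{8K^5 d}, \ \frac{\lambda}{8K^3}, \ \frac{\theta}{8K} \Bigr\} .
\end{equation}
Then $\oT$ exists, $\nm{\oT - \Theta} \le 2K\nu$, and for every $m \ge 1$,
\begin{equation} \label{eq:contract}
\|\hT^{(m)} - \oT\|_F \ \le \ 2\kappa^2 \lambda \sqrt{pd} \cdot \alpha^{m-1},
\qquad
\alpha := 8\kappa^2 \Bigl( \frac{\lambda}{\theta} + \frac{2K^3\nu}{\tau} \Bigr) .
\end{equation}
If the bound in~\eqref{eq:contract} is less than $\tau/2$, then thresholding $\hT^{(m)}$ at $\theta/2$ gives the correct graph, and $\hT^{(m+1)} = \oT$.
\end{theorem}
The proof is in Section~\ref{sec:upper}.

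\subsection{Examples}

In both examples we fix $\delta$, take $d,K,\theta,c_0$ from Theorem~\ref{thm:lower}, and put $\kappa := 2K$.
We may enlarge $c_0$, so by Proposition~\ref{prop:noise} below we can assume that $\nu/\lambda$ is at most a small constant with probability at least $1-1/p$.

\subsubsection{A given number of rounds}

\begin{corollary} \label{cor:main}
There is a constant $c_1$, depending only on $\delta$, such that the following hold for every $m \ge 1$.
\begin{enumerate}
\item Let $n \le p^{(1-\delta)/m}$.
For every $\lambda \ge c_0\sqrt{(\log p)/n}$ and every admissible $\phi$ with $\tau \ge \lambda$, there is a model in $\M_p(d,K,\theta)$ on which no thresholding of $\hT^{(m)}$ is correct, with probability at least $1-1/p$.
\item Let $n \ge c_1 p^{1/m} \log p$.
Take $\lambda = c_0\sqrt{(\log p)/n}$ and any admissible $\phi$ with $\tau = \theta/2$.
On every model in $\M_p(d,K,\theta)$, thresholding $\hT^{(m)}$ at $\theta/2$ is correct with probability at least $1-1/p$.
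\end{enumerate}
\end{corollary}
\begin{proof}
In the first case $\lambda \le \tau \le \theta/2$ and $\lambda^{-2} \le n$, so~\eqref{eq:range} holds.
In the second case~\eqref{eq:nu} holds with the stated probability, and then $\alpha \le 12\kappa^2\lambda/\theta$.
The bound in~\eqref{eq:contract} is at most $(\theta/6)\sqrt{pd}\,(12\kappa^2\lambda/\theta)^m$, which is at most $\theta/6$ when $c_1$ is large.
\end{proof}
In particular, the one-step estimator started from the graphical lasso ($m=2$) has worst-case sample complexity between $p^{(1-\delta)/2}$ and $O(\sqrt{p}\log p)$.

\subsubsection{A logarithmic number of samples}

Let $n = \lceil c_2 \log p \rceil$ for a large constant $c_2$, and let $\lambda = c_0\sqrt{(\log p)/n}$, which is then of constant order.
Take any admissible $\phi$ with $\tau \ge \lambda$, for instance SCAD with the customary $\tau = 3.7\lambda$.
Then $\alpha \le 1/2$, so the iteration reaches $\oT$ in $O(\log p)$ rounds.
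By Theorem~\ref{thm:lower}, it can fail in each of the first $(1-\delta)\log p / \log \lambda^{-2}$ rounds.
The worst-case number of rounds is therefore of order $\log p$.

Theorem~\ref{thm:lower} concerns a penalty level that is fixed in advance and exceeds the noise by a constant factor, and the hard model depends on that level.
It does not address smaller or data-dependent levels, or weights that are unbounded near zero.

\section{Technical preliminaries} \label{sec:prelim}

\subsection{Norms and inverses}

We use $\ang{M,M'} := \tr(M^\top M')$, the Frobenius norm $\|\cdot\|_F$ and the spectral norm $\|\cdot\|_2$.
The norms $\|M\|_{1\to1}$ and $\|M\|_{\infty\to\infty}$ are the largest $\ell_1$ norm of a column and of a row.
Their maximum $\ns{M}$ is submultiplicative and dominates $\nm{M}$.
We will use
\begin{equation} \label{eq:norms}
\nm{M_1 M_2 M_3} \le \|M_1\|_{\infty\to\infty} \nm{M_2} \|M_3\|_{1\to1},
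\qquad
\|M\|_2^2 \le \|M\|_{1\to1} \|M\|_{\infty\to\infty} .
\end{equation}
The first is H\"older's inequality.
The second is Schur's test; it is Lemma~2 of~\citet{HKZ10} with the balancing parameter optimized.

\begin{lemma} \label{lem:inverse}
If $P$ is symmetric and $\ns{\Sigma}\ns{P} \le 1/2$, then $\Theta + P \succ 0$, $\ns{(\Theta+P)^{-1}} \le 2\ns{\Sigma}$, and
\[
(\Theta+P)^{-1} = \Sigma - \Sigma P \Sigma + \Sigma P (\Theta+P)^{-1} P \Sigma .
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:norms}, $\|P\|_2$ is at most half the smallest eigenvalue of $\Theta$.
The norm bound follows from the Neumann series, and the formula from applying the resolvent identity twice.
\end{proof}

\subsection{Optimality conditions and sampling error}

The objective in~\eqref{eq:opt} is strictly convex, so its subgradient condition identifies the solution.

\begin{proposition} \label{prop:kkt}
Let $w_e := \phi(|\hT^{(j-1)}_e|)$ off the diagonal and $w_e := 0$ on it.
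Suppose $0 \prec M \preceq \kappa I$ and
\[
[M^{-1} - \hS]_e = \lambda w_e \sign(M_e) \ \text{ if } M_e \ne 0,
\qquad
|[M^{-1} - \hS]_e| \le \lambda w_e \ \text{ if } M_e = 0 .
\]
Then $M$ is the unique solution of~\eqref{eq:opt}.
\end{proposition}

The next statement is the standard consequence of Bernstein's inequality and a union bound.

\begin{proposition} \label{prop:noise}
There is an absolute constant $c$ such that, if $n \ge \log p$, then $\nm{\Xi} \le c \|\Sigma\|_2 \sqrt{(\log p)/n}$ with probability at least $1 - 1/(2p)$.
\end{proposition}

\subsection{A biased sign pattern with small Fourier coefficients}

Let $G := \F_{64}^r \times \F_{64}^r \times \F_{64}$ as an additive group, where $r \ge 1$, and let $N := |G|$.
Its characters are the $\pm1$-valued functions
\[
(x,y,z) \mapsto (-1)^{\Tr(x'\cdot x + y'\cdot y + z'z)}, \qquad (x',y',z') \in G,
\]
where $\Tr$ is the trace to $\F_2$.
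The trivial character is written $1$.
Let $\X$ be the set of characters with $z' \ne 0$, and let $k := |\X| = 63N/64$.
The remaining characters form a subgroup.
For $h : G \to \R$, put $\hat h(\chi) := N^{-1}\sum_a h(a)\chi(a)$.

\begin{lemma} \label{lem:pattern}
There is $s : G \to \{\pm1\}$ with $\hat s(1) = -1/8$, with $|\hat s(\chi)| = N^{-1/2}$ for $\chi \in \X$, and with $\hat s(\chi) = 0$ for all other $\chi$.
\end{lemma}
\begin{proof}
Identify the additive group of $\F_{64}$ with $\F_2^6$, and let $f(z) := -(-1)^{z_1z_2+z_3z_4+z_5z_6}$.
This is a bent function~\citep{R76}: all its Fourier coefficients are $\pm1/8$, and its mean is $-1/8$.
Put $s(x,y,z) := f(z + x\cdot y)$.
The coefficient of $s$ at $(x',y',z')$ is
\[
\hat f(z') \cdot \E_{x,y} (-1)^{\Tr(z' x\cdot y + x'\cdot x + y'\cdot y)} .
\]
If $z' \ne 0$, the average over $x$ vanishes unless $y = x'/z'$, so the magnitude is $64^{-r}/8 = N^{-1/2}$.
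If $z' = 0$, the average vanishes unless $x' = y' = 0$.
\end{proof}

Fix three characters $\psi,\zeta,\zeta' \notin \X$ that generate a subgroup of order $8$.
Their values are then jointly uniform on $\{\pm1\}^3$.
Define two symmetric sets of off-diagonal pairs in $G \times G$:
\begin{align*}
\A & := \{ (a,a') : \psi(a) = \psi(a') = 1, \ \zeta(a) \ne \zeta(a') \}, & |\A| & = N^2/8, \\
\A_0 & := \{ (a,a') : \psi(a) = \psi(a') = 1, \ \zeta(a) = \zeta(a'), \ \zeta'(a) \ne \zeta'(a') \}, & |\A_0| & = N^2/16 .
\end{align*}

\section{A model that propagates bias} \label{sec:instance}

Given $\delta$, choose $\eps \le \delta/10$ such that $\eps^4/100$ is a power of $1/2$.
Then choose $r$ so large that
\begin{equation} \label{eq:g}
g := \eps^4 N / 100 \ \text{ is an integer, and } \ N \le g^{1+\delta} .
\end{equation}
Put $d := 2N^2$ and $K := 12N^3$.
In this section and the next, \emph{the constants in $O(\cdot)$ depend only on $\eps$ and $N$}, and a matrix written $O(x)$ has entries that are all $O(x)$.
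We use further positive constants
\begin{equation} \label{eq:hierarchy}
1 \ \gg \ \xi \ \gg \ \eta \ \gg \ \rho \ \gg \ \theta \ \gg \ 1/c_0 ,
\end{equation}
each chosen small enough in terms of $\eps$, $N$ and those before it.
Assume~\eqref{eq:range}, and let $T$ be the integer with
\begin{equation} \label{eq:T}
\rho/g \ < \ \lambda^2 g^T \ \le \ \rho .
\end{equation}
Since $\lambda \le \theta$, we have $T \ge 3$.

\subsection{Construction}

\paragraph{Variables.}
Take a complete $k$-ary tree of height $mT$, and label the children of each vertex by the elements of $\X$.
If a vertex $v$ has height $(j-1)T + t$ with $j \ge 1$ and $1 \le t \le T$, we say that $v$ has \emph{level} $j$, and we write $t(v) := t$.
Leaves have level $0$.
A \emph{junction} is a vertex whose height is a multiple of $T$; this includes the leaves and the root.

A \emph{cell} is a set of $N$ variables indexed by $G$.
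Every vertex $v$ carries a cell $R_v$.
Every non-leaf $v$ also carries cells $C_{v,u}$ for $u \in [g]^{t(v)}$, whose union is $C_v$.
Let $R$ be the union of all the $R_v$.
A \emph{group} is either a cell $R_v$, or the union of the $g$ cells $C_{v,(u,i)}$, $i \in [g]$, for a fixed $u \in [g]^{t(v)-1}$.
By~\eqref{eq:range}, \eqref{eq:g} and~\eqref{eq:T}, the number of variables is at most
\[
\sum_{h=0}^{mT} k^{mT-h} \cdot 2N g^h \ \le \ 4N k^{mT} \ \le \ 4N (\rho/\lambda^2)^{m(1+\delta)} \ \le \ 4N\rho \, p \ \le \ p .
\]
We reach exactly $p$ by adding isolated variables of unit variance.

\paragraph{Links.}
For a character $\chi$, let $x_{v,\chi}$ and $y_{v,u,\chi}$ be the unit vectors equal to $\chi/\sqrt{N}$ on $R_v$ and on $C_{v,u}$, respectively, and zero elsewhere.
With the coordinate vectors of the isolated variables, they form an orthonormal basis of $\R^p$, which we call the \emph{character basis}.

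Let $c$ be the child of $v$ with label $\chi$.
Put $\sigma_c := \sign \hat s(\chi)$ if $c$ is a junction, and $\sigma_c := -\sign \hat s(\chi)$ otherwise.
We attach to $c$ the following pairs of unit vectors, called \emph{links}:
\[
\bigl( x_{c,1}, \ \sigma_c x_{v,\chi} \bigr)
\qquad \text{and} \qquad
\Bigl( y^*_{c,u}, \ g^{-1/2} \sum_{i \in [g]} y_{v,(u,i),\chi} \Bigr) \quad \text{for } u \in [g]^{t(v)-1} .
\]
Here $y^*_{c,u} := y_{c,u,1}$ if $c$ is not a junction.
If $c$ is a junction, then $t(v) = 1$, the index $u$ is empty, and $y^*_{c,u} := x_{c,\psi}$.
The vectors that occur in links are mutually orthogonal.
Define
\[
E := \sum_{\text{links } (f,f')} (f f'^\top + f' f^\top), \qquad \Theta_0 := I + \eps E, \qquad \Sigma_0 := \Theta_0^{-1} .
\]
Then $\|E\|_2 = 1$.
Each term $ff'^\top$ fills its own rectangle of entries, and on it has constant magnitude $1/N$ or $1/(N\sqrt g)$.

\paragraph{Edges inside groups.}
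Let $B$ be block diagonal over the groups.
For two variables of one group, equal or not, with indices $a,a' \in G$, the entry of $B$ is $\eta\,\zeta(a)\zeta(a')$, with two exceptions.
\begin{itemize}
\item In $R_v$ for a leaf $v$, the entries on $\A_0$ are $-\eta$.
\item In $R_v$ for a junction $v$ of level $j \ge 1$, the entries $e$ on $\A$ are parameters $\beta_e \in [-2N\rho, -\rho/(2g)]$, subject to symmetry.
We call these entries the \emph{targets of level $j$}.
\end{itemize}
The second exception changes no signs, since $\zeta(a)\zeta(a') = -1$ on $\A$.
The model is
\[
\Theta := \Theta_0 + B .
\]
The parameters $\beta_e$ will be chosen in Section~\ref{sec:lower}; everything in this section holds for all choices.

We have $\ns{B} \le gN\eta \le \eps$, so $\|\Theta - I\|_2 \le 2\eps$.
Each row has at most $(k+2g+2)N \le d$ non-zero entries.
Targets have magnitude at least $\rho/(2g) \ge \theta$, and all other edges have magnitude at least $\eta$.
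The blocks $R_v \times C_v$ consist of non-edges.
We will show that the support in round $j$ is
\[
S_j \ := \ S \ \cup \bigcup_{v \text{ of level } j} (R_v \times C_v) \cup (C_v \times R_v) .
\]

\subsection{Operator norms of the restricted Hessian}

Abbreviate $\Gamma_j := \Gamma_{S_j}$, and let $\Gamma_{0,j}$ be the same operator with $\Sigma_0$ in place of $\Sigma$.
Although the graph connects the whole tree, these operators split into blocks of bounded size.

\begin{lemma} \label{lem:local}
The following hold.
\begin{enumerate}
\item $\ns{\Sigma}, \ns{\Sigma_0} \le K$.
The inverses of $\Gamma_S$, $\Gamma_j$ and $\Gamma_{0,j}$ have norm at most $4$ with respect to $\|\cdot\|_F$, and at most $K$ with respect to $\nm{\cdot}$.
In particular $\Theta \in \M_p(d,K,\theta)$.
\item $\ns{\Sigma - \Sigma_0} = O(\eta)$ and $\|\Gamma_j^{-1} - \Gamma_{0,j}^{-1}\|_{\max\to\max} = O(\eta)$.
\item If $t(v) \ge 2$, the rows of $\Sigma$ indexed by $C_v$ are supported on the sets $C_w$ with $w$ equal or adjacent to $v$.
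\item Let $v$ be a junction of level $j \ge 1$, and let $Y$ be supported on $S_j$.
The block $R_v \times C_v$ of $\Gamma_j^{-1}(Y)$ depends only on the blocks $R_w \times C_w$ of $Y$, where $w$ is $v$ or a child of $v$.
The block $R_v \times R_v$ of $\Gamma_j^{-1}(Y)$ is zero if $Y$ is supported on the targets of level $j-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the character basis, $\Theta$ and $\Theta_0$ are block diagonal with respect to the following partition into \emph{components}.
\begin{itemize}
\item For each junction $v$: all $N$ basis vectors on $R_v$, together with the basis vectors occurring in their link partners.
The latter are the vectors $x_{c,1}$ for the children $c$ of $v$, and $1+g$ vectors at the parent of $v$, where these vertices exist.
\item For each link between two non-junctions: the $2$ or $g+1$ basis vectors occurring in it.
\item For each group other than a junction cell $R_v$: its basis vectors with character $\zeta$.
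\item The remaining basis vectors, as singletons.
\end{itemize}
No two junctions are adjacent, so these sets are disjoint.
Each has at most $3N$ elements.
The matrices $\Sigma$ and $\Sigma_0$ have the same block structure, and their eigenvalues lie in $[1/2,2]$.
Each of their rows therefore has at most $3N^3$ non-zero entries, each at most $2$ in magnitude.

Let $A$ be $S$ or $S_j$.
Apart from the isolated variables, $A$ is a union of products of two cells.
Hence $\P_A$ is diagonal in the basis of matrices $ff'^\top$, where $f$ and $f'$ range over the character basis.
In this basis $\Gamma_A$ has one block for each ordered pair of components, of dimension at most $9N^2$.
Since $\ang{M,\Sigma M\Sigma} \ge \|M\|_F^2/4$, the inverse of a block has $\ell_2$ operator norm at most $4$, and so $\ell_\infty$ operator norm at most $12N$.
Passing from entries to coefficients and back costs a factor $N$ each way.
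The same argument applies to $\Sigma_0$, which proves the first claim.

The second claim follows from the first, from~\eqref{eq:norms}, and from the identities $\Sigma - \Sigma_0 = -\Sigma B\Sigma_0$ and $\Gamma_j^{-1} - \Gamma_{0,j}^{-1} = \Gamma_j^{-1}(\Gamma_{0,j} - \Gamma_j)\Gamma_{0,j}^{-1}$.

A junction component meets $C_v$ only if $t(v) = 1$.
Any other component that meets $C_v$ lies within $C_v \cup C_w$ for a neighbor $w$ of $v$.
This gives the third claim.

For the fourth, the only component that meets $R_v$ is that of the junction $v$.
The components that meet $C_v$ lie within $C_v$ and the sets $C_c$ for children $c$, because no link joins $C_v$ to the parent of $v$.
A product of a vector from the former with a vector from the latter is supported on $S_j$ only if it lies in $R_w \times C_w$, with $w$ equal to $v$ or a child of $v$.
Finally, the component of $v$ does not meet the cell $R_w$ of any other junction $w$.
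\end{proof}

\subsection{Dual certificates}

We next specify the value that $\lambda^{-1}((\hT^{(j)})^{-1} - \hS)$ will approximately take on $S_j$.
Let $Z_j$ be the symmetric matrix supported on $S_j$, with zero diagonal, defined as follows.
\begin{itemize}
\item On each block $R_v \times C_v$ of level $j$, the entry with indices $a,a' \in G$ is $s(a+a')$.
\item On the edges, $Z_1$ equals $\sign(\Theta)$.
For $j \ge 2$, $Z_j$ equals $-1$ on the targets of level $j-1$, and $0$ on all other edges.
\end{itemize}
Linearizing the optimality condition at $\Theta_0$ leads to
\[
D_j := -\Gamma_{0,j}^{-1}(Z_j) \qquad \text{and} \qquad F_j := -\Sigma_0 D_j \Sigma_0 .
\]
Thus $F_j = Z_j$ on $S_j$.
The next lemma says that $D_j$ has the \emph{same} signs as $Z_j$ on the false edges, and that $F_j$ is small outside $S_j$.

\begin{lemma} \label{lem:cert}
For $1 \le j \le m$, the entries of $F_j$ outside $S_j$ have magnitude at most $\eps/4$.
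On a block $R_v \times C_v$ of level $j$, the entry of $D_j$ with indices $a,a'$ is $h_v(a+a')$, where
\begin{equation} \label{eq:h}
h_v = \frac{\omega_1}{4}\Bigl(s + \frac18\Bigr) + \frac{\omega_2}{8}
\end{equation}
for some $\omega_1,\omega_2 \in [0.97,1]$ depending on $v$.
Consequently $\sign(h_v) = s$ and $1/12 \le |h_v| \le 13/32$.
\end{lemma}
\begin{proof}
We split $Z_j$ into pieces $Z$.
For each we exhibit $M$, supported on $S_j$, with $\P_{S_j}(\Sigma_0 M\Sigma_0) = Z$.
Then $-D_j$ is the sum of the matrices $M$, and $F_j$ is the sum of the matrices $\Sigma_0M\Sigma_0$.

Let $\by_{v,\chi} := g^{-t(v)/2}\sum_u y_{v,u,\chi}$.
The block $R_v \times C_v$ of $Z_j$ equals
\begin{equation} \label{eq:block}
N g^{t(v)/2} \sum_{\chi \in \X \cup \{1\}} \hat s(\chi) \, x_{v,\chi} \by_{v,\chi}^\top .
\end{equation}
The restriction of $Z_j$ to $S$ contains one \emph{source} term on $R_c \times R_c$ for each junction $c$ of level $j-1$.
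It is $-\mathbf{1}_{\A}$ if $j \ge 2$, and $-2\cdot\mathbf{1}_{\A_0}$ if $j = 1$.
For $j \ge 2$ there is nothing else on $S$.
For $j = 1$, the rest is a linear combination of the link terms $ff'^\top + f'f^\top$, the matrices $\zeta\zeta^\top$ on the groups, and the identity on the non-isolated variables.

A source term is a combination of matrices $x_{c,\chi}x_{c,\chi'}^\top$, with $\chi$ and $\chi'$ in the subgroup generated by $\psi,\zeta,\zeta'$.
This subgroup is disjoint from $\X$.
In both cases $j=1$ and $j \ge 2$, the coefficients of $x_{c,1}x_{c,\psi}^\top$ and of its transpose are $-N/8$.

\emph{Pieces that stay on $S$.}
Let $Z$ be the restriction of $Z_j$ to $S$, with the terms in $x_{c,1}x_{c,\psi}^\top$ and their transposes removed from the sources.
We claim that $M := \Theta_0 Z\Theta_0$ is supported on $S$.
The plane spanned by a link is invariant under $\Theta_0$, and the product of any two vectors in it is supported on $S$.
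This covers the link terms, the identity, and the terms $x_{c,\chi}x_{c,\chi}^\top$ with $\chi \in \{1,\psi\}$.
The matrices $\zeta\zeta^\top$ are unchanged by $\Theta_0$.
In each remaining term, one factor lies on $R_c$ and is fixed by $\Theta_0$, while the other acquires at most a multiple of its link partner.
The result is again supported on $S$.
So this piece contributes nothing to $D_j$ or $F_j$ outside $S$.

\emph{Pieces attached to a child and its parent.}
Let $v$ have level $j$, let $t := t(v)$, and let $c$ be the child of $v$ with label $\chi$.
Write $\sigma := \sigma_c$.
Put $y^* := x_{c,\psi}$ if $c$ is a junction, and $y^* := \by_{c,1}$ otherwise.
Consider the piece
\[
Z = z_1 \, x_{c,1} y^{*\top} + z_2 \, x_{v,\chi}\by_{v,\chi}^\top,
\qquad
z_1 := -N g^{(t-1)/2}/8, \quad z_2 := N g^{t/2}\hat s(\chi) ;
\]
its transpose is treated symmetrically.
By~\eqref{eq:g}, $\eps^2|z_1| = \frac54|z_2|$.
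On the ordered pairs $(x_{c,1},x_{v,\chi})$ and $(y^*,\by_{v,\chi})$, the matrix $\Theta_0$ acts as
\[
\begin{bmatrix} 1 & \sigma\eps \\ \sigma\eps & 1 \end{bmatrix}
\qquad \text{and} \qquad
\begin{bmatrix} 1 & \eps \\ \eps & 1 \end{bmatrix} .
\]

If $c$ is a junction, all four products of a vector of the first pair with a vector of the second are supported on $S_j$, so we take $M := \Theta_0Z\Theta_0$.
Its only term outside $S$ is a multiple of $x_{v,\chi}\by_{v,\chi}^\top$.
Here $\sigma\eps^2z_1 = -\frac54z_2$, so the coefficient is $z_2 + \sigma\eps^2z_1 = -z_2/4$.

If $c$ is not a junction, the two cross products lie outside $S_j$.
We take $M := \mu_1 x_{c,1}y^{*\top} + \mu_2 x_{v,\chi}\by_{v,\chi}^\top$, for which $\Sigma_0M\Sigma_0$ has coefficients
\[
\frac1{(1-\eps^2)^2}
\begin{bmatrix}
\mu_1 + \sigma\eps^2\mu_2 & -\eps(\mu_1 + \sigma\mu_2) \\
-\sigma\eps(\mu_1 + \sigma\mu_2) & \mu_2 + \sigma\eps^2\mu_1
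\end{bmatrix} .
\]
Now $\sigma\eps^2z_1 = \frac54z_2$.
With $\omega := (1-\eps^2)/(1+\eps^2)$, the diagonal equals $(z_1,z_2)$ when
\[
\mu_1 = \omega(z_1 - \sigma\eps^2z_2) = \omega\bigl(1 - \tfrac45\eps^4\bigr) z_1,
\qquad
\mu_2 = \omega(z_2 - \sigma\eps^2z_1) = -\omega z_2/4 .
\]
The cross coefficients then have magnitude $\eps|z_1+\sigma z_2|/(1+\eps^2) \le 2\eps|z_1|$.
They produce entries of magnitude at most $\eps/4$ on $R_c \times C_v$ and $R_v \times C_c$.

\emph{Pieces at the top of the level.}
What remains is the term $Z = z\,x_{v,1}\by_{v,1}^\top$ of~\eqref{eq:block}, with $z = -Ng^{T/2}/8$, for each junction $v$ of level $j$, together with its transpose.
The vector $\by_{v,1}$ is fixed by $\Theta_0$.
If $v$ is the root, take $M := Z$.
Otherwise take $M := (1-\eps^2)Z$, which produces entries of magnitude $\eps/8$ on $R_w \times C_v$, where $w$ is the parent of $v$.

Distinct pieces contribute to disjoint rectangles outside $S_j$, so the bound on $F_j$ follows.
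On $R_v \times C_v$, the matrix $D_j$ is obtained from~\eqref{eq:block} by multiplying the terms with $\chi \in \X$ by $\omega_1/4$, and the term with $\chi = 1$ by $-\omega_2$, where
\[
\omega_1 \in \{1,\omega\}, \qquad \omega_2 \in \bigl\{1, \ 1-\eps^2, \ \omega(1-\tfrac45\eps^4)\bigr\} .
\]
These numbers lie in $[0.97,1]$ because $\eps \le 1/10$.
This proves~\eqref{eq:h}.
Finally, $h_v = (9\omega_1+4\omega_2)/32$ where $s = 1$, and $h_v = -(7\omega_1-4\omega_2)/32$ where $s = -1$.
\end{proof}

\subsection{Second-order correction}

At the top of level $j$, a row of $S_j$ has order $\rho/\lambda^2$ entries.
A perturbation with entries of size $\lambda$ is therefore not small in $\ns{\cdot}$, and Lemma~\ref{lem:inverse} does not apply to it.
We restore the linear approximation by adding a quadratic term.

Let $\Delta$ be symmetric and supported on $S_j$.
Let $H$ be its restriction to the blocks $R_v \times C_v$ of level $j$ with $t(v) \ge 2$; the transposed blocks are not included.
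Define
\[
\Psi(\Delta) := \Theta + \Delta + H\Sigma H^\top,
\qquad
\rem(\Delta) := \Psi(\Delta)^{-1} - \Sigma + \Sigma\Delta\Sigma .
\]

\begin{lemma} \label{lem:second}
Suppose $\nm{\Delta} \le 3K\lambda$.
\begin{enumerate}
\item $H\Sigma H^\top = O(\rho)$.
It is supported on blocks $R_v \times R_w \subseteq S$, where $v$ and $w$ have level $j$ and are equal or adjacent.
\item $0 \prec \Psi(\Delta) \preceq 2I$.
\item $\rem(\Delta) = O(\rho\lambda)$.
In the columns indexed by any $C_v$ with $t(v) \ge 2$, its entries are $O(\lambda^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix $H$ has at most $N$ non-zero entries per column and $Ng^T$ per row.
So $L := H\Sigma$ satisfies
\[
\nm{L} \le \|L\|_{1\to1} = O(\lambda), \qquad \|L\|_{\infty\to\infty} = O(\lambda g^T), \qquad \|L\|_2 = O(\sqrt\rho),
\]
by~\eqref{eq:norms} and~\eqref{eq:T}.
The first claim follows from these bounds and Lemma~\ref{lem:local}(3).
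That lemma also shows that the non-zero columns of $L$ lie outside $R$.
Its non-zero rows lie in $R$, so $L^2 = 0$ and $(I+L)^{-1} = I - L$.

Let $\Delta_0 := \Delta - H - H^\top$.
It has $O(1)$ non-zero entries per row, so $\ns{\Delta_0} = O(\lambda)$.
Since $L\Theta = H$,
\[
\Psi(\Delta) = (I+L)\Theta(I+L)^\top + \Delta_0 = (I+L)(\Theta+P)(I+L)^\top,
\]
where
\[
P := \Delta_0 + V - U - U^\top, \qquad U := L\Delta_0, \qquad V := L\Delta_0L^\top .
\]
We have $\nm{U} = O(\lambda^2)$, $\ns{U} = O(\rho)$ and $\ns{V} = O(\lambda^3g^T) = O(\rho\lambda)$.
Hence $\ns{P} = O(\rho)$, and Lemma~\ref{lem:inverse} applies to $P$.
Together with $\|\Theta\|_2 \le 1+2\eps$ and the bound on $\|L\|_2$, this proves the second claim.

Let $W := (\Theta+P)^{-1}$, so that $\ns{W} = O(1)$.
Expand $PWP$ by splitting $P$ into $\Delta_0+V$ and $-U-U^\top$.
The term with two factors $\Delta_0+V$ is $O(\lambda^2)$.
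So is every term that contains $U$ or $U^\top$, by~\eqref{eq:norms}.
Lemma~\ref{lem:inverse} therefore gives
\[
W = \Sigma - \Sigma(\Delta_0+V)\Sigma + O(\lambda^2),
\]
and in particular $W - \Sigma = O(\lambda)$.
Using $\|L\|_{1\to1} = O(\lambda)$ in~\eqref{eq:norms}, we get $WL = \Sigma H\Sigma + O(\lambda^2)$ and $L^\top WL = O(\lambda^2)$.
Thus
\[
\Psi(\Delta)^{-1} = (I-L)^\top W (I-L) = \Sigma - \Sigma\Delta\Sigma - \Sigma V\Sigma + O(\lambda^2) .
\]
The term $\Sigma V\Sigma$ is $O(\rho\lambda)$.
Because $V$ is supported on $R \times R$, Lemma~\ref{lem:local}(3) shows that this term vanishes in the columns named in the third claim.
\end{proof}

\section{Analysis of the lower bound} \label{sec:lower}

We keep the setting of Section~\ref{sec:instance}.
The term $H\Sigma H^\top$ has constant size at the targets, and we need it to cancel them to within a small multiple of $\lambda$.
We first show that it is predictable to this accuracy.
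We then choose the parameters $\beta_e$ and follow the iteration round by round.

Let $v$ be a junction of level $j \ge 1$.
Let $\tilde H_v$ be the block $R_v \times C_v$ of $-\Gamma_j^{-1}(\lambda Z_j + \P_{S_j}\Xi)$.
For a target $e$ in $R_v \times R_v$, put
\[
q_e := [\tilde H_v \, \Sigma_{C_vC_v} \tilde H_v^\top]_e .
\]
This random variable does not depend on $\phi$ or $\kappa$.

\begin{lemma} \label{lem:q}
For every choice of the parameters $\beta$, every target $e$ satisfies $\rho/g \le \E q_e \le N\rho$.
Moreover, with probability at least $1-1/p$,
\begin{equation} \label{eq:event}
\nm{\Xi} \le \eta\lambda \qquad \text{and} \qquad |q_e - \E q_e| \le \eta\lambda \ \text{ for all targets } e .
\end{equation}
\end{lemma}
\begin{proof}
Fix $e = (a,a')$ in $R_v \times R_v$.
Let $R'$ and $C'$ be the unions of $R_w$ and of $C_w$, respectively, over $w = v$ and its children.
Then $|R'| = O(1)$.
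Since $T \ge 3$, Lemma~\ref{lem:local}(3) gives $\Sigma_{R'C'} = 0$, so the observations on $R'$ and on $C'$ are independent.
Given those on $R'$, the matrix $\Xi_{R'C'}$ is centered Gaussian with covariance $n^{-1}\hS_{R'R'} \otimes \Sigma_{C'C'}$.

Stack rows $a$ and $a'$ of $\tilde H_v$ into a vector $b + b'$ of dimension $2Ng^T$, where $b$ comes from $Z_j$ and $b'$ from $\Xi$.
The vector $b$ is deterministic, with $\|b\|_2 = O(\lambda g^{T/2}) = O(1)$.
By Lemma~\ref{lem:local}(1) and~(4), $b'$ is the image of $\Xi_{R'C'}$ under a fixed linear map of Euclidean norm at most $4$.
For a fixed symmetric matrix $Q$ with $\|Q\|_2 \le 1$,
\[
q_e = b^\top Qb + 2b^\top Qb' + b'^\top Qb' .
\]

We first compute the mean.
The middle term has mean zero.
The last has mean $O(g^T/n) = O(\eta\lambda^2g^T)$.
By Lemma~\ref{lem:local}(2), replacing $\Gamma_j$ by $\Gamma_{0,j}$ and $\Sigma$ by $\Sigma_0$ changes the first term by $O(\eta\lambda^2g^T)$.
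By~\eqref{eq:h}, it then equals
\[
\lambda^2 N g^T \Bigl( \frac{\omega_2^2}{64} + \frac{\omega_1^2}{16N(1-\eps^2)} \sum_{\chi\in\X} \chi(a+a') \Bigr) .
\]
The sum of $\chi(a+a')$ over all characters is zero, because $a \ne a'$.
So is the sum over the subgroup of characters outside $\X$, because it contains $\zeta$ and $\zeta(a+a') = -1$.
Hence $\E q_e = \lambda^2g^T(N\omega_2^2/64 + O(\eta))$, and~\eqref{eq:T} gives the stated range.

For the deviations, put $\nu_0 := \sqrt{(\log p)/n}$.
Note that $\nu_0 \le \lambda/c_0 \le 1$ and $g^T \le \lambda^{-2} \le n$.
By Proposition~\ref{prop:noise}, $\Xi = O(\nu_0)$ except with probability $1/(2p)$.
Condition on observations on $R'$ for which $\Xi_{R'R'}$ satisfies this bound.
Then $b'$ is centered Gaussian, and its covariance has spectral norm $O(1/n)$.

The term $2b^\top Qb'$ is now Gaussian with variance $O(1/n)$.
The term $b'^\top Qb'$ is a combination of at most $2Ng^T$ independent $\chi_1^2$ variables with coefficients $O(1/n)$.
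By the Gaussian tail bound and Bernstein's inequality, the two terms deviate from their conditional means by a total of
\[
O\Bigl( \nu_0 + \frac{\sqrt{g^T\log p} + \log p}{n} \Bigr) = O(\nu_0),
\]
except with probability $1/(2p^3)$.
The conditional covariance of $b'$ differs from the unconditional one by $O(\nu_0/n)$ in spectral norm.
So the conditional mean of $q_e$ differs from $\E q_e$ by $O(g^T\nu_0/n) = O(\nu_0)$.
A union bound over at most $p^2$ targets proves~\eqref{eq:event}, since $1/c_0 \ll \eta$.
\end{proof}

\begin{lemma} \label{lem:tune}
The parameters can be chosen so that, for all $1 \le j \le m$ and every target $e$ of level $j$,
\begin{equation} \label{eq:tune}
\beta_e = -\E q_e - \lambda [D_j]_e - \xi\lambda/2 .
\end{equation}
\end{lemma}
\begin{proof}
The right-hand side is continuous in $\beta$ and is unchanged by transposing $e$.
We have $\nm{D_j} \le K$ and $\lambda \ll \rho$.
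By Lemma~\ref{lem:q}, the right-hand side therefore lies in $[-2N\rho,-\rho/(2g)]$.
Brouwer's theorem gives a fixed point.
\end{proof}

We now prove Theorem~\ref{thm:lower} in the following more detailed form.

\begin{theorem}[Theorem~\ref{thm:lower}, detailed form] \label{thm:lower-again}
Choose $\beta$ as in Lemma~\ref{lem:tune} and assume~\eqref{eq:event}.
Let $\phi$ be $(\tau,\theta)$-admissible with $\tau \ge \lambda$, and let $\kappa \ge 2$.
Then for $1 \le j \le m$:
\begin{enumerate}
\item[(a)] $\hT^{(j)}$ vanishes outside $S_j$, and its entries on $S_j \setminus S$ have magnitude in $[\lambda/24,\lambda/2]$;
\item[(b)] $-\xi\lambda < \hT^{(j)}_e < 0$ for every target $e$ of level $j$;
\item[(c)] on every other edge, $\hT^{(j)}$ has the sign of $\Theta$ and magnitude at least $\theta/2$.
\end{enumerate}
\end{theorem}
To deduce Theorem~\ref{thm:lower}, take a target $e$ of level $j$ and any $e' \in S_j \setminus S$, and use $\xi \le 1/24$ and $|\Theta_e| \ge \theta \ge 2\lambda$.

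\begin{proof}
We use induction on $j$.

\emph{The weights.}
Let $w_e$ be as in Proposition~\ref{prop:kkt}.
For $j = 1$ all off-diagonal weights equal $1$.
For $j \ge 2$, the induction hypothesis and admissibility give:
\begin{itemize}
\item $w_e \in [1-\xi,1]$ on the targets of level $j-1$, and $w_e = 0$ on the other edges;
\item $w_e \ge 1/2$ on all non-edges, and $w_e = 1$ on $S_j \setminus S$, which is disjoint from $S_{j-1}$.
\end{itemize}
Let $Z$ equal $w_e\sign(\Theta_e)$ on $S$, equal $Z_j$ on $S_j \setminus S$, and vanish elsewhere.
Then $\nm{Z} \le 1$ and $Z = Z_j + Y$.
Here $Y = 0$ if $j = 1$; otherwise $Y$ is supported on the targets of level $j-1$ and $\nm{Y} \le \xi$.

\emph{A candidate solution.}
On the symmetric matrices $\Delta$ supported on $S_j$ with $\nm{\Delta} \le 3K\lambda$, consider the continuous map
\[
\Delta \ \mapsto \ \Gamma_j^{-1}\bigl( \P_{S_j}(\rem(\Delta) - \Xi) - \lambda Z \bigr) .
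\]
By Lemma~\ref{lem:local}(1), Lemma~\ref{lem:second}(3) and~\eqref{eq:event}, it maps this set into itself.
Let $\Delta$ be a fixed point, and put $M := \Psi(\Delta)$.
By Lemma~\ref{lem:second}, $M$ is feasible and is supported on $S_j$.
We have
\begin{equation} \label{eq:residual}
M^{-1} - \hS = -\Sigma\Delta\Sigma + \rem(\Delta) - \Xi ,
\end{equation}
and the fixed point equation says that this matrix equals $\lambda Z$ on $S_j$.
By Lemma~\ref{lem:local}(2), that equation also gives
\begin{equation} \label{eq:delta}
\Delta = \lambda D_j - \lambda\Gamma_j^{-1}(Y) + O(\eta\lambda) .
\end{equation}

\emph{Non-edges.}
By~\eqref{eq:residual} and~\eqref{eq:delta}, $\Delta = \lambda D_j + O(\xi\lambda)$ and $M^{-1} - \hS = \lambda F_j + O(\xi\lambda)$.
For small $\xi$, both errors are at most $\lambda/24$.
On $S_j \setminus S$ we have $M = \Delta$.
Lemma~\ref{lem:cert} then shows that $M$ has the signs of $Z$ there, and that $M$ satisfies~(a).
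Outside $S_j$, the same lemma gives $|[M^{-1} - \hS]_e| \le \lambda(\eps/4 + 1/24) < \lambda/2 \le \lambda w_e$.

\emph{Edges other than the targets of level $j$.}
If an edge $e$ is not a target, then $|\Theta_e| \ge \eta$ and $M_e - \Theta_e = O(\rho)$.
If $e$ is a target of another level, then $H\Sigma H^\top$ vanishes at $e$ by Lemma~\ref{lem:second}(1).
In that case $|\Theta_e| \ge \rho/(2g)$ and $M_e - \Theta_e = O(\lambda)$.
By~\eqref{eq:hierarchy}, $M$ satisfies~(c).

\emph{Targets of level $j$.}
Let $e$ be such a target, in $R_v \times R_v$.
By Lemma~\ref{lem:local}(4), $\Gamma_j^{-1}(Y)$ vanishes at $e$, so~\eqref{eq:delta} gives $\Delta_e = \lambda[D_j]_e + O(\eta\lambda)$.

The block $R_v \times C_v$ of $\Delta$ differs from $\tilde H_v$ by the same block of $\Gamma_j^{-1}(\P_{S_j}\rem(\Delta) - \lambda Y)$.
By Lemma~\ref{lem:local}(4), only blocks $R_w \times C_w$ with $t(w) \ge T-1 \ge 2$ contribute to this difference.
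On them $Y = 0$ and $\rem(\Delta) = O(\lambda^2)$, so the difference is $O(\lambda^2)$.
The rows of $\tilde H_v$ have $Ng^T$ entries, each $O(\lambda)$, and therefore
\[
[H\Sigma H^\top]_e = q_e + O(\lambda^3g^T) = q_e + O(\rho\lambda) .
\]
Combining this with~\eqref{eq:event} and~\eqref{eq:tune},
\[
M_e = \beta_e + \Delta_e + [H\Sigma H^\top]_e = -\xi\lambda/2 + O(\eta\lambda) .
\]
Since $\eta \ll \xi$, $M$ satisfies~(b).

We have shown that $M$ has the signs of $\Theta$ on all edges and the signs of $Z$ on $S_j \setminus S$.
So $Z_e = w_e\sign(M_e)$ throughout $S_j$, and Proposition~\ref{prop:kkt} gives $\hT^{(j)} = M$.
\end{proof}

\begin{remark}
The proof allows a different $\phi$ in each round.
It also needs only $\phi(x) \le \theta$ for $x \ge \theta/2$, in place of $\phi(x) = 0$.
This adds to $Z$ a term that is $O(\eta)$ and supported on $S$.
The term is absorbed in~\eqref{eq:delta}, and it does not affect the block $R_v \times C_v$ at a junction of level $j$, by Lemma~\ref{lem:local}(4).
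The lower bound thus also covers the weights $\phi(x) = (1+x/\tau)^{-1}$ of~\citet{CWB08} when $\lambda \le \tau \le \theta^2/2$.
\end{remark}

\section{Analysis of the upper bound} \label{sec:upper}

In this section $\Theta$ is any element of $\M_p(d,K,\theta)$, and we assume~\eqref{eq:nu}.
We compare the iterates with $\oT$, because the Frobenius distance from $\oT$ to $\Theta$ need not be small when $n \ll p$.
The first lemma is the fixed point argument of~\citet{RWRY11}, included for completeness.

\begin{lemma} \label{lem:oracle}
The oracle estimator exists and satisfies $\nm{\oT-\Theta} \le 2K\nu$ and $\oT \preceq 2KI$.
The matrix $(\oT)^{-1} - \hS$ vanishes on $S$, and its entries have magnitude at most $4K^3\nu$.
\end{lemma}
\begin{proof}
Let $\Delta$ be symmetric and supported on $S$, with $\nm{\Delta} \le 2K\nu$.
Then $\ns{\Delta} \le 2Kd\nu \le 1/(2K)$.
By Lemma~\ref{lem:inverse} and~\eqref{eq:norms}, $0 \prec \Theta+\Delta \preceq 2KI$, and $J(\Delta) := (\Theta+\Delta)^{-1} - \Sigma + \Sigma\Delta\Sigma$ satisfies
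\[
\nm{J(\Delta)} \le 2K^3\nm{\Delta}\ns{\Delta} \le 8K^5d\nu^2 \le \nu .
\]
So $\Delta \mapsto \Gamma_S^{-1}\P_S(J(\Delta) - \Xi)$ maps the set of such $\Delta$ into itself, and has a fixed point.
At that point $(\Theta+\Delta)^{-1} - \hS$ vanishes on $S$, which identifies $\Theta+\Delta$ as $\oT$.
Its other entries are at most $K^2 \cdot 2K\nu + 2\nu \le 4K^3\nu$ in magnitude.
\end{proof}

Let $\Delta^{(j)} := \hT^{(j)} - \oT$, and let $w_e$ be the weights in round $j$.
Let $A_j$ be the set of edges with $w_e > 0$, and $A_j'$ the set of non-edges with $w_e < 1/2$, both counted as ordered pairs.

\begin{lemma} \label{lem:round}
$\|\Delta^{(j)}\|_F \le 2\kappa^2\bigl( \lambda |A_j|^{1/2} + 4K^3\nu |A_j'|^{1/2} \bigr)$.
\end{lemma}
\begin{proof}
The function $-\log\det$ is $\kappa^{-2}$-strongly convex on the feasible set, which contains $\oT$.
Comparing the objective values of $\hT^{(j)}$ and $\oT$ gives
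\begin{align*}
\frac{\|\Delta^{(j)}\|_F^2}{2\kappa^2}
& \le \ang{(\oT)^{-1} - \hS, \Delta^{(j)}} + \lambda\sum_e w_e\bigl( |\oT_e| - |\hT^{(j)}_e| \bigr) \\
& \le \lambda \sum_{e\in A_j} |\Delta^{(j)}_e| + \sum_{e \notin S} (4K^3\nu - \lambda w_e) |\Delta^{(j)}_e|
\qquad \text{(Lemma~\ref{lem:oracle}).}
\end{align*}
Since $4K^3\nu \le \lambda/2$, only the pairs in $A_j'$ contribute positively to the last sum.
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In the first round $|A_1| \le pd$ and $A_1'$ is empty, so $\|\Delta^{(1)}\|_F \le 2\kappa^2\lambda\sqrt{pd}$.

Let $j \ge 2$.
If $e \in A_j$, then $|\hT^{(j-1)}_e| < \theta/2$ and $|\oT_e| \ge \theta - 2K\nu \ge 3\theta/4$, so $|\Delta^{(j-1)}_e| > \theta/4$.
If $e \in A_j'$, then $|\Delta^{(j-1)}_e| = |\hT^{(j-1)}_e| > \tau/2$.
Hence
\[
|A_j|^{1/2} \le \frac4\theta \|\Delta^{(j-1)}\|_F
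\qquad \text{and} \qquad
|A_j'|^{1/2} \le \frac2\tau \|\Delta^{(j-1)}\|_F .
\]
Lemma~\ref{lem:round} now gives $\|\Delta^{(j)}\|_F \le \alpha\|\Delta^{(j-1)}\|_F$, which proves~\eqref{eq:contract}.

Finally, suppose $\|\Delta^{(m)}\|_F < \tau/2$, and recall that $\tau/2 \le \theta/4$.
Then $\nm{\hT^{(m)} - \Theta} < \theta/2$, so thresholding at $\theta/2$ is correct.
Also $A_{m+1}$ and $A_{m+1}'$ are empty, so $\hT^{(m+1)} = \oT$ by Lemma~\ref{lem:round}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Cai et~al.(2011)]{CLL11}
T.~Cai, W.~Liu, and X.~Luo.
A constrained $\ell_1$ minimization approach to sparse precision matrix estimation.
\emph{Journal of the American Statistical Association}, 106, 2011.

\bibitem[Cand\`es et~al.(2008)]{CWB08}
E.~J. Cand\`es, M.~B. Wakin, and S.~P. Boyd.
Enhancing sparsity by reweighted $\ell_1$ minimization.
\emph{Journal of Fourier Analysis and Applications}, 14, 2008.

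\bibitem[Fan et~al.(2009)]{FFW09}
J.~Fan, Y.~Feng, and Y.~Wu.
Network exploration via the adaptive LASSO and SCAD penalties.
\emph{Annals of Applied Statistics}, 3, 2009.

\bibitem[Fan and Li(2001)]{FL01}
J.~Fan and R.~Li.
Variable selection via nonconcave penalized likelihood and its oracle properties.
\emph{Journal of the American Statistical Association}, 96, 2001.

\bibitem[Fan et~al.(2014)]{FXZ14}
J.~Fan, L.~Xue, and H.~Zou.
Strong oracle optimality of folded concave penalized estimation.
\emph{Annals of Statistics}, 42, 2014.

\bibitem[Friedman et~al.(2008)]{FHT08}
J.~Friedman, T.~Hastie, and R.~Tibshirani.
Sparse inverse covariance estimation with the graphical lasso.
\emph{Biostatistics}, 9, 2008.

\bibitem[Hein\"avaara et~al.(2016)]{HLCH16}
O.~Hein\"avaara, J.~Lepp\"a-aho, J.~Corander, and A.~Honkela.
On the inconsistency of $\ell_1$-penalised sparse precision matrix estimation.
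arXiv:1603.02532, 2016.

\bibitem[Hsu et~al.(2010)]{HKZ10}
D.~Hsu, S.~M. Kakade, and T.~Zhang.
Robust matrix decomposition with outliers.
arXiv:1011.1518, 2010.

\bibitem[Jankov\'a and van~de Geer(2018)]{JG18}
J.~Jankov\'a and S.~van~de Geer.
Inference in high-dimensional graphical models.
arXiv:1801.08512, 2018.

\bibitem[Lam and Fan(2009)]{LF09}
C.~Lam and J.~Fan.
Sparsistency and rates of convergence in large covariance matrix estimation.
\emph{Annals of Statistics}, 37, 2009.

\bibitem[Loh and Wainwright(2017)]{LW17}
P.-L. Loh and M.~J. Wainwright.
Support recovery without incoherence: a case for nonconvex regularization.
\emph{Annals of Statistics}, 45, 2017.

\bibitem[Meinshausen(2008)]{M08}
N.~Meinshausen.
A note on the Lasso for Gaussian graphical model selection.
\emph{Statistics and Probability Letters}, 78, 2008.

\bibitem[Ravikumar et~al.(2011)]{RWRY11}
P.~Ravikumar, M.~J. Wainwright, G.~Raskutti, and B.~Yu.
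High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence.
\emph{Electronic Journal of Statistics}, 5, 2011.

\bibitem[Rothaus(1976)]{R76}
O.~S. Rothaus.
On ``bent'' functions.
\emph{Journal of Combinatorial Theory, Series A}, 20, 1976.

\bibitem[Rothman et~al.(2008)]{RBLZ08}
A.~J. Rothman, P.~J. Bickel, E.~Levina, and J.~Zhu.
Sparse permutation invariant covariance estimation.
\emph{Electronic Journal of Statistics}, 2, 2008.

\bibitem[Sun et~al.(2018)]{STLZ18}
Q.~Sun, K.~M. Tan, H.~Liu, and T.~Zhang.
Graphical nonconvex optimization via an adaptive convex relaxation.
In \emph{International Conference on Machine Learning}, 2018.

\bibitem[Sun and Zhang(2013)]{SZ13}
T.~Sun and C.-H. Zhang.
Sparse matrix inversion with scaled Lasso.
\emph{Journal of Machine Learning Research}, 14, 2013.

\bibitem[Wang and Allen(2021)]{WA21}
M.~Wang and G.~I. Allen.
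Thresholded graphical lasso adjusts for latent variables: application to functional neural connectivity.
arXiv:2104.06389, 2021.

\bibitem[Yuan and Lin(2007)]{YL07}
M.~Yuan and Y.~Lin.
Model selection and estimation in the Gaussian graphical model.
\emph{Biometrika}, 94, 2007.

\bibitem[C.-H. Zhang(2010)]{CZ10}
C.-H. Zhang.
Nearly unbiased variable selection under minimax concave penalty.
\emph{Annals of Statistics}, 38, 2010.

\bibitem[T. Zhang(2010)]{TZ10}
T.~Zhang.
Analysis of multi-stage convex relaxation for sparse regularization.
\emph{Journal of Machine Learning Research}, 11, 2010.

\bibitem[T. Zhang(2013)]{TZ13}
T.~Zhang.
Multi-stage convex relaxation for feature selection.
\emph{Bernoulli}, 19, 2013.

\bibitem[Zou and Li(2008)]{ZL08}
H.~Zou and R.~Li.
One-step sparse estimates in nonconcave penalized likelihood models.
\emph{Annals of Statistics}, 36, 2008.

\end{thebibliography}

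\end{document}
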